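# Turn-Based Stochastic Games with Conjunctions of Two ω-Regular or Mean-Payoff Objectives Are Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-objective stochastic game, a controller must meet several thresholds at once, whatever the opponent does. The published exact algorithms for such quantitative conjunctions require the game to be stopping or determined. We remove both assumptions for two objectives. In finite turn-based games with randomized strategies, a conjunction of two lower bounds, each on the probability of a parity condition or on an expected lim inf mean payoff, is decidable in exponential space. This covers ω-regular objectives given by deterministic parity automata, and in particular mixed reachability-safety queries. The closure of the Pareto set is a polygon with at most exponentially many vertices, and we also decide which of its boundary points are achievable. The proof rests on a characterization of closed Pareto sets that holds for any number of bounded prefix-independent Borel payoffs. As a second application, for any number of parity objectives it is decidable whether the closed Pareto sets of all states are independent of which player reveals their strategy first. Finally, we show that disjunctions of two reachability objectives are NP-complete.

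## 1 Introduction

A turn-based stochastic game (SG) is played on a finite graph whose states belong to a controller Eve, to an opponent Adam, or to chance. With a single objective these games are well understood, for reachability as well as for ω-regular and mean-payoff objectives.

With several objectives, much less is known. A *conjunctive query* (CQ) asks for one strategy of Eve that meets a threshold for every objective. A *disjunctive query* (DQ) asks that at least one threshold be met against each strategy of Adam [11]. Winkler and Weininger [23] study queries that mix reachability and safety. They also compare the standard semantics with an *asserted-exposure* semantics, in which Adam reveals his strategy first. Their value iteration computes Pareto sets for a bounded number of steps, and they suggest using it to certify that the two semantics agree within that bound.

This paper gives exact algorithms for the infinite horizon. Figure 1 shows why step bounds and the usual fixed points do not suffice.

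```
   e  <------>  a  ------>  r  --1/2-->  v
   |                        |
   +------->  u  <---1/2----+
```

*Figure 1: Eve owns e, Adam owns a, and r is probabilistic. The states u and v are sinks.*

Starting in $a$, Eve wants to reach $u$ with probability at least $x_1$ and to avoid $u$ with probability at least $x_2$. Let $q$ be the probability that she eventually moves to $u$ if Adam always returns to $e$. Then $x_1\le q$. Adam can also wait until almost all of $q$ is spent and then move to $r$, so $x_2\le(1-q)/2$. Moving to $r$ at once gives $x_1\le 1/2$. Eve matches these bounds by randomizing only at her first turn. Hence the Pareto set is
$$\{x\in[0,1]^2 : x_1\le 1/2,\ x_1+2x_2\le 1\}.$$
The least solution of the standard fixed-point equations is the segment $[0,\frac12]\times\{0\}$, and the greatest is the square $[0,\frac12]^2$. Every horizon $k\ge2$ also gives the square, because Eve can toss a fair coin at her last turn.

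We repair the equations by adding one rule. Eve may commit to a set of states in which she meets a payoff vector almost surely, provided that she can also deliver this vector at each of Adam's exits.

**Contributions and overview.** All results concern finite turn-based games with randomized, history-dependent strategies.

- For any number of bounded prefix-independent Borel payoffs, the closed Pareto sets are the least solution of the extended system. They are also the greatest solution of a dual system (Section 3).
- For two parity or lim inf mean-payoff objectives, the closed Pareto sets are computable polygons with at most exponentially many vertices. Exact achievability of a CQ is in EXPSPACE (Section 4).
- For any number of parity objectives, it is decidable whether the two semantics have the same closed Pareto sets at all states (Section 5).
- DQs with two reachability or safety objectives are NP-complete (Section 6).

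**Related work.** Multi-objective Markov decision processes (MDPs) are solved for ω-regular [13] and mean-payoff objectives [4]. For games, Chen et al. [11] introduced the fixed-point equations and showed that determinacy fails. They also proved NP-completeness of expected-reward DQs with an unbounded number of objectives. Pareto sets of reachability CQs can be approximated [1].

The closest earlier result is due to Brenguier and Forejt [5]. They prove that two total-reward objectives in a *stopping* game have a Pareto curve with finitely many vertices, and deduce decidability. They also compute Pareto curves of games that are assumed to be determined. For non-stopping games there are results on qualitative queries [10, 16], on the probability that several mean payoffs exceed their bounds together [8], and on approximate synthesis [3]. None of these decides two arbitrary probability thresholds.

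We borrow several ideas. Payoff vectors serve as strategy memory in [12]. Reductions from quantitative to almost-sure analysis are standard for one objective [9, 14], and [1] treats end components one weight direction at a time. Formula (1) below corresponds to the splitting of beliefs by Aumann and Maschler [2]. The gap in Figure 1 resembles the one that Sorin found in the Big Match with incomplete information [21].

## 2 Preliminaries

**General definitions.** Vectors are compared componentwise, and $|\cdot|$ is the Euclidean norm. We write $x\ominus\varepsilon$ for the vector with entries $\max(x_i-\varepsilon,0)$. The set of probability vectors in $\mathbb R^n$, called *weights*, is $\Delta$.

A *region* is a nonempty closed convex subset of $[0,1]^n$ that is downward closed within $[0,1]^n$. Its support function is $h_X(w)=\max_{x\in X}w\cdot x$ for $w\in\Delta$. A point $x\in[0,1]^n$ lies in $X$ iff $w\cdot x\le h_X(w)$ for all $w\in\Delta$. With the supremum distance between support functions, the regions form a compact metric space.

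Convex hulls of finite unions, convex combinations $\sum_jp_jX_j$, and finite intersections of regions are regions. Their support functions are $\max_jh_{X_j}$, $\sum_jp_jh_{X_j}$, and
$$h_{\bigcap_jX_j}(w)=\min\Big\{\sum_j\lambda_jh_{X_j}(w_j)\ :\ \lambda_j\ge0,\ \sum_j\lambda_j=1,\ w_j\in\Delta,\ \sum_j\lambda_jw_j=w\Big\}.\tag{1}$$
Formula (1) is [20, Cor. 16.4.1], applied to the downward closures in $\mathbb R^n$, whose interiors intersect.

**Games and strategies.** An SG has a finite set $S$ of states, partitioned into Eve's, Adam's and probabilistic states. Each state has at least one successor. A probabilistic state $s$ moves to its successor $t$ with rational probability $P(s,t)>0$. A strategy assigns a distribution over successors to each history that ends in a state of its player. Eve's strategies are written $\sigma$ and Adam's $\tau$. By Kuhn's theorem, private random memory gives no additional power, and we use it freely.

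**Payoffs.** A *payoff* is a Borel function $f\colon S^\omega\to[0,1]^n$ that is prefix-independent, that is, unchanged when the first state of a play is deleted. The algorithmic results concern two kinds of components.

- A *parity objective* assigns integer priorities to states. It pays 1 if the largest priority seen infinitely often is even, and 0 otherwise.
- A *mean-payoff objective* assigns rational rewards to states, rescaled to $[0,1]$. It pays the lim inf of the average reward.

An ω-regular objective becomes a parity objective in the product of the game with a deterministic parity automaton. For reachability and safety, this product is the goal-unfolding used in [23].

We use the following consequence of the existence of optimal strategies, proved by Gimbert and Horn [14].

**Fact 1.** In a finite SG with a prefix-independent Borel winning condition, if Eve can win with probability arbitrarily close to 1, then she can win almost surely.

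**Queries and Pareto sets.** A strategy $\sigma$ *achieves* $x\in[0,1]^n$ from $s$ if $\mathbb E_s^{\sigma,\tau}f\ge x$ for all $\tau$. The *Pareto set* $A_s$ consists of the achievable vectors. It is convex and downward closed, and it contains $0$. Its closure $C_s$ is therefore a region. If $x\in C_s$, then $x\ominus\varepsilon\in A_s$ for every $\varepsilon>0$.

**Promises.** An achieving strategy can be annotated with what Eve still owes.

**Lemma 1.** *Let $\sigma$ achieve $x$ from $s$. Each history $\pi$ from $s$ can be given a* promise *$x(\pi)\in A_{\mathrm{last}(\pi)}$, with $x(s)=x$, such that Adam's moves do not change the promise. Moreover, for every $\tau$, the promises along the play form a martingale whose limit is almost surely at most $f$.*

*Proof.* Let $g_i(\pi)$ be the infimum, over Adam's strategies, of the expectation of $f_i$ when Eve continues $\sigma$ after $\pi$. Then $g(\pi)\in A_{\mathrm{last}(\pi)}$ and $x\le g(s)$.

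If Adam moves after $\pi$, then $g(\pi)\le g(\pi t)$ for each successor $t$, and we put $x(\pi t)=x(\pi)$. Otherwise $g(\pi)=\sum_tq_tg(\pi t)$, where $q$ is the distribution of the next state. In that case put $x_i(\pi t)=x_i(\pi)g_i(\pi t)/g_i(\pi)$, or $0$ if $g_i(\pi)=0$.

This defines a martingale with $x(\pi)\le g(\pi)\le\mathbb E^{\sigma,\tau}[f\mid\pi]$. By Lévy's zero-one law, the right-hand side converges to $f$ almost surely. ∎

Together with the obvious ways of combining strategies, the lemma gives
$$A_s=\operatorname{conv}\bigcup_tA_t,\qquad A_s=\sum_tP(s,t)A_t,\qquad A_s=\bigcap_tA_t\tag{2}$$
for Eve's, probabilistic and Adam's states, respectively. Here $t$ ranges over the successors of $s$.

## 3 Closed Pareto Sets

In this section, the dimension $n$ and the payoff $f$ are arbitrary.

Let $K\subseteq S$ be nonempty. We write $\mathrm{Exit}(K)$ for the set of states outside $K$ that are successors of Adam's states in $K$. A probabilistic state of $K$ is *leaky* if it has a successor outside $K$.

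**Definition 1 (Local game).** The local game $(K,x)$ starts in a state of $K$. It stops with a win for Eve when Adam moves out of $K$ or the play is in a leaky state. It stops with a loss when Eve moves out of $K$. If it never stops, Eve wins iff $f\ge x$. Let $Z_K$ be the set of $x\in[0,1]^n$ for which Eve wins $(K,x)$ almost surely from every state of $K$.

The set $Z_K$ is downward closed. It is defined by games with a single, qualitative objective.

**Definition 2.** A family $X=(X_s)_{s\in S}$ of regions is *stable* if:

- **(S1)** $X_t\subseteq X_s$ for every state $s$ of Eve and every successor $t$;
- **(S2)** $\sum_tP(s,t)X_t\subseteq X_s$ for every probabilistic $s$;
- **(S3)** $Z_K\cap\bigcap_{t\in\mathrm{Exit}(K)}X_t\subseteq X_s$ for every $K$ without leaky states and every $s\in K$.

The family is *justified* if:

- **(J1)** $X_s\subseteq X_t$ for every state $s$ of Adam and every successor $t$;
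- **(J2)** $X_s\subseteq\sum_tP(s,t)X_t$ for every probabilistic $s$;
- **(J3)** $y$ lies in the closure of $Z_K$ whenever
  - (a) $K$ has no leaky states,
  - (b) $y\in X_s$ for all $s\in K$, and $y$ is an extreme point of $\operatorname{conv}\bigcup_{s\in K}X_s$, and
  - (c) $y\notin X_t$ for every successor $t\notin K$ of a state of Eve in $K$.

**Theorem 1.** *The family $C$ is stable and justified. It is contained in every stable family, and it contains every justified family.*

In Figure 1, the set $K=\{a,e\}$ has $Z_K=\{0\}\times[0,1]$ and the single exit $r$. Rule (S3) supplies the point $(0,\frac12)$ that the least fixed point misses.

Theorem 1 follows from Lemmas 3 and 4 below. We first show that a promise near an extreme point can hardly move, so that Eve must meet it on the play itself.

**Lemma 2.** *Let $z$ be an extreme point of a compact convex set $Q\subseteq[0,1]^n$, and let $\eta>0$. Suppose that from each $s\in K$ there are strategies, with promises as in Lemma 1, whose initial promises come arbitrarily close to $z$ and which satisfy the following against every $\tau$:*

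- *the promise lies in $Q$ up to and including the moment at which the local game on $K$ stops;*
- *if Eve moves out of $K$, the resulting promise has distance at least $\eta$ from $z$.*

*Then $z$ lies in the closure of $Z_K$.*

*Proof.* Let $0<\varepsilon<\eta$. There is $\delta>0$ such that every $Q$-valued random variable $\xi$ with $|\mathbb E\xi-z|<\delta$ satisfies $\mathbb P(|\xi-z|\ge\varepsilon)<\varepsilon$. Otherwise a weak limit of counterexamples would be a distribution on $Q$ with mean $z$ other than the point mass at $z$. This is impossible at an extreme point.

Take a strategy whose initial promise is within $\delta$ of $z$. Let $\xi$ be the promise when the local game stops, or the limit promise if it never stops. By optional stopping, $|\xi-z|<\varepsilon$ with probability at least $1-\varepsilon$, for every $\tau$. On that event the local game does not stop with a loss. If it never stops, then $f\ge\xi\ge z\ominus\varepsilon$ almost surely.

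So for each fixed $\varepsilon'>0$, Eve wins $(K,z\ominus\varepsilon')$ with probability arbitrarily close to 1. After adding a winning and a losing sink, Fact 1 gives $z\ominus\varepsilon'\in Z_K$. ∎

**Lemma 3.** *$C$ is stable and justified.*

*Proof.* Taking closures in (2) gives (S1), (S2), (J1) and (J2).

For (S3), let $x$ belong to the left-hand side. Eve plays her almost-sure strategy for $(K,x)$. If Adam exits to $t$, she switches to a strategy that achieves $x\ominus\varepsilon$ from $t$. Altogether this achieves $x\ominus\varepsilon$, so $x\in C_s$.

For (J3), apply Lemma 2 with $z=y$ and $Q=\operatorname{conv}\bigcup_{s\in K}C_s$. Promises at states of $K$ lie in $Q$, and Adam's exits do not change them. If Eve moves from $s\in K$ to $t\notin K$, the promise lies in $C_t\subseteq C_s\subseteq Q$. By (c), the closed set $C_t$ has positive distance from $y$. ∎

**Lemma 4 (Comparison).** *If $X$ is justified and $R$ is stable, then $X_s\subseteq R_s$ for all $s$.*

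*Proof.* Suppose that $\gamma=\max_{s,w}\big(h_{X_s}(w)-h_{R_s}(w)\big)$ is positive. Then
$$w\cdot y\le h_{R_s}(w)+\gamma\qquad\text{for all } s\in S,\ y\in X_s,\ w\in\Delta.\tag{3}$$
Call $(s,y,w)$ a *contact* if $y\in X_s$ and equality holds in (3). The contacts form a nonempty compact set. Choose $y$ of maximal norm among all contacts. Then choose $w$ of maximal norm among the contacts with this $y$. Let
$$K=\{s:(s,y,w)\text{ is a contact}\}.$$
We repeatedly use strict convexity of the norm: if a vector is a convex combination, with positive coefficients, of vectors of no larger norm, then all of them equal it. We first check the premises of (J3).

(a) Let $s\in K$ be probabilistic. By (J2), $y=\sum_tP(s,t)y_t$ with $y_t\in X_t$. By (3) and (S2),
$$w\cdot y=\sum_tP(s,t)\,w\cdot y_t\le\sum_tP(s,t)h_{R_t}(w)+\gamma\le h_{R_s}(w)+\gamma=w\cdot y.$$
So every $(t,y_t,w)$ is a contact. The choice of $y$ gives $y_t=y$, and hence $t\in K$.

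(b) For $s\in K$ and $x\in X_s$ we have $w\cdot x\le w\cdot y$, with equality only if $(s,x,w)$ is a contact. Thus any convex combination of such points that equals $y$ uses only contact points. By the choice of $y$, all of them equal $y$.

(c) Let $t$ be a successor of a state $s\in K$ of Eve, with $y\in X_t$. By (3) and (S1), $w\cdot y\le h_{R_t}(w)+\gamma\le h_{R_s}(w)+\gamma=w\cdot y$. Hence $t\in K$.

By (J3), the box $Z=\{x:0\le x\le y\ominus\gamma/2\}$ is contained in $Z_K$. Fix $s\in K$. By (S3) and (1), there is a convex decomposition $w=\lambda_0w_0+\sum_{t\in\mathrm{Exit}(K)}\lambda_tw_t$ with
$$w\cdot y-\gamma=h_{R_s}(w)\ \ge\ \lambda_0h_Z(w_0)+\sum_{t\in\mathrm{Exit}(K)}\lambda_th_{R_t}(w_t).$$
We have $h_Z(w_0)\ge w_0\cdot y-\gamma/2$. For each exit $t$, (J1) gives $y\in X_t$, so $h_{R_t}(w_t)\ge w_t\cdot y-\gamma$ by (3). Therefore $\lambda_0=0$, and $(t,y,w_t)$ is a contact whenever $\lambda_t>0$. By the choice of $w$, each such $w_t$ equals $w$. So some exit of $K$ belongs to $K$, a contradiction. ∎

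## 4 Conjunctions of Two Objectives

Throughout this section $n=2$, and each component of $f$ is a parity or a mean-payoff objective.

**Theorem 2.** *For such games the following hold.*

1. *Each $C_s$ is a polygon with at most exponentially many vertices in the size of the game. The vertices are algebraic and computable.*
2. *Given $s$ and a rational vector $x$, deciding whether $x\in A_s$ is in EXPSPACE.*

We bound the number of vertices in Section 4.1, analyze the boundary in Section 4.2, and assemble the procedure in Section 4.3.

### 4.1 The Number of Vertices

The local games can be solved with known results.

**Lemma 5.** *Every $Z_K$ is a finite union of rational polygonal regions. In particular it is closed. These polygons can be computed, for all $K$, in exponential time.*

*Proof.* Delete Eve's moves out of $K$. If this leaves one of her states without a move, then $Z_K=\emptyset$. Otherwise replace Adam's exits and the leaky states by a sink with payoff $(1,1)$.

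The condition $f\ge x$ is prefix-independent, and any shuffle of two sequences that satisfy it satisfies it too. So the indicator of its complement is shift-invariant and submixing. A player who maximizes such a payoff has an optimal memoryless deterministic strategy [15]. Hence $x\in Z_K$ iff Eve wins almost surely from every state in each of the exponentially many MDPs obtained by fixing such a strategy of Adam.

For an end component $E$ of one of these MDPs, let $M_E$ consist of the vectors $x\in[0,1]^2$ such that:

- $x_i=0$ for each parity objective whose largest priority in $E$ is odd;
- the mean-payoff coordinates of $x$ are dominated by the average rewards of one stationary flow on $E$.

The optimal probability of $f\ge x$ in the MDP equals the optimal probability of reaching an end component $E$ with $x\in M_E$. See [13], [7] and [4] for zero, one and two mean-payoff objectives, respectively. Each $M_E$ is a rational polygonal region computable in exponential time.

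Thus membership of $x$ in $Z_K$ depends only, and monotonically, on which polygons $M_E$ contain $x$. So $Z_K$ is closed. The lines that define these polygons cut the square into exponentially many cells of dimension at most two, and membership is constant on each cell. For every cell contained in $Z_K$, take the downward closure of its closure. ∎

Let $m$ be the total number of vertices of all these polygons, and put $N=(m+1)(m+|S|)^{|S|}$.

**Lemma 6.** *Each $C_s$ is the downward closure of the convex hull of at most $N$ points.*

*Proof.* An *option* of a state $s$ is one of the following expressions in a family $X$:

- $X_t$, if $s$ belongs to Eve and $t$ is a successor;
- $\sum_tP(s,t)X_t$, if $s$ is probabilistic;
- $Z\cap\bigcap_{t\in\mathrm{Exit}(K)}X_t$, if $s\in K$, the set $K$ has no leaky states, and $Z$ is one of the polygons of $Z_K$.

Each state has at most $m+|S|$ options. It has at least one, since for a state $s$ of Adam we have $0\in Z_{\{s\}}$. Let $F(X)_s$ be the convex hull of the options of $s$. Then $X$ is stable iff $F(X)\subseteq X$. The operator $F$ is monotone and, by (1), nonexpansive.

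*Discounting.* For $0<\rho<1$, the contraction $\rho F$ has a unique fixed point $X^\rho$. Since $\rho F(C)\subseteq C$, iterating from $C$ shows that $X^\rho\subseteq C$. Every accumulation point of $X^\rho$ for $\rho\to1$ is a fixed point of $F$ contained in $C$. By Theorem 1 it equals $C$. By compactness, a limit of regions generated by $N$ points is again generated by $N$ points. So it suffices to prove the bound for $X^\rho$.

*Selections.* Identify a weight $(w,1-w)$ with $w\in[0,1]$, and let $h_s$ be the support function of $X^\rho_s$. Divide $[0,1]$ into at most $m+1$ intervals $J$ on which the support functions of all polygons $Z$ are affine. For each $w$, select for every state an option whose support function is maximal at $w$.

*Claim.* If $\alpha<\beta$ lie in the same $J$ and have the same selection, then all $h_s$ are affine on $[\alpha,\beta]$.

For a convex function $g$, let $\bar g$ be the affine function that agrees with $g$ at $\alpha$ and $\beta$. Put $D(g)=\max_{[\alpha,\beta]}(\bar g-g)$ and $\Gamma=\max_sD(h_s)$. We show that the support function $g$ of every option satisfies $D(g)\le\Gamma$. This is clear for the first two kinds of option.

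For an intersection, let $g_j$ be the support functions of the intersected regions, and assume $D(g)>0$. Let $b$ be the leftmost maximizer of $\bar g-g$ on $[\alpha,\beta]$. Then $\alpha<b<\beta$, and $g$ is not affine on any neighborhood of $b$. By (1), there is a convex decomposition $b=\sum_j\lambda_jw_j$ with
$$g(b)=\sum_j\lambda_jg_j(w_j)\ge\sum_j\lambda_jg(w_j)\ge g(b).$$
So $g$ is affine on the convex hull of those $w_j$ with $\lambda_j>0$, and they must all equal $b$. Hence $g(b)=g_j(b)$ for some $j$. Since $g\le g_j$, we have $\bar g(b)\le\bar g_j(b)$. This gives $D(g)\le D(g_j)\le\Gamma$, because $g_j$ is either some $h_t$ or affine on $J$.

Now let $g$ belong to the option selected for $s$. Then $h_s\ge\rho g$, with equality at $\alpha$ and $\beta$. Thus $D(h_s)\le\rho D(g)\le\rho\Gamma$ for every $s$. This forces $\Gamma=0$ and proves the claim.

For each pair of an interval $J$ and a selection, all $h_s$ are therefore affine on the closed convex hull of the weights in $J$ with that selection. These at most $N$ intervals cover $[0,1]$. So each $h_s$ has at most $N$ affine pieces, and each piece is given by one point of $X_s^\rho$. ∎

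### 4.2 Boundary Points

Knowing $C_s$ does not settle achievability, even for reachability objectives.

**Example 1.** Consider a cycle $a_1,e_1,a_2,e_2$. At $a_i$, Adam may end the game with expected payoff $(\frac12,\frac12)$. At $e_i$, Eve may end it with the $i$-th unit vector. Cycling forever pays $(0,0)$.

By ending the game with a small probability $q$ at every turn, Eve achieves $(\frac12-q,\frac12-q)$ from $a_1$. She cannot achieve $(\frac12,\frac12)$. If she never ends the game, Adam keeps cycling. Otherwise he ends it directly after the first turn at which she does so with positive probability, and one coordinate falls below $\frac12$.

Let $\partial_s$ be the set of $x\in C_s$ with $w\cdot x=h_{C_s}(w)$ for some $w\in\Delta$. Every point of $C_s\setminus\partial_s$ is strictly dominated in both coordinates by a point of $C_s$, so it lies in $A_s$.

Consider convex sets $Y_s$ with $C_s\setminus\partial_s\subseteq Y_s\subseteq C_s$. The sets
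$$I_s(w)=\{x\in Y_s:w\cdot x=h_{C_s}(w)\}$$
are intervals on faces of $C_s$, possibly empty or single points. By Lemma 6 there are finitely many of them. Each end $z$ of a nonempty $I_s(w)$ defines a *tip* of $s$:

- If $z\in Y_s$, the tip is $(z,0)$. These points $z$ are exactly the extreme points of $Y_s$ in $\partial_s$.
- If $z\notin Y_s$, the tip is $(z,d)$, where $d$ is the unit vector pointing from $z$ into the interval.

A non-extreme point of $Y_s$ in $\partial_s$ lies in exactly one interval. For a tip $\theta$, let $K_\theta$ be the set of states that have this tip.

**Definition 3.** Such a family $Y$ is a *certificate* if:

- **(Y1)** $Y_s\subseteq Y_t$ for every state $s$ of Adam and every successor $t$;
- **(Y2)** $Y_s=\sum_tP(s,t)Y_t$ for every probabilistic $s$;
- **(Y3)** $z\in Z_{K_\theta}$ for every tip $\theta=(z,d)$.

**Lemma 7.** *$A$ is a certificate.*

*Proof.* Conditions (Y1) and (Y2) are part of (2). For (Y3), fix a tip $\theta=(z,d)$ and let $K=K_\theta$. Since $Z_K$ is closed, it suffices to verify the hypotheses of Lemma 2.

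*Case $d=0$.* Start with the promise $z$ and take $Q=\{z\}$. At a state $s\in K$ of Eve, the next promises lie in sets $A_t\subseteq A_s$ and have the extreme point $z$ as their mean. So they equal $z$ for each successor $t$ played with positive probability. Then $z$ is extreme in $A_t$ and lies in $\partial_t$, so $t\in K$.

At a non-leaky probabilistic state $s\in K$, we have $z\in A_t$ for all successors $t$. Let $x_t$ be the next promises. By (2), both points $z\pm P(s,t)(x_t-z)$ lie in $A_s$. Hence $x_t=z$.

*Case $d\ne0$.* Let $w$ be the weight orthogonal to $d$. For every $s\in K$ we have $h_{C_s}(w)=w\cdot z$, and $I_s(w)$ lies on the open ray from $z$ in direction $d$. Let $Q$ be the closure of this ray, intersected with the square. Start with a promise in $I_s(w)$ close to $z$.

Adam's moves do not change the promise. At Eve's states and at non-leaky probabilistic states of $K$, the next promises satisfy $w\cdot x_t\le w\cdot z$, with equality on average. So equality holds for each successor that has positive probability. Hence, while the local game runs, the promise stays in the interval $I_t(w)$ of the current state $t$.

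If Eve moves from $s\in K$ to $t\notin K$, the promise lies in $I_t(w)\subseteq I_s(w)$. This interval has positive distance from $z$, since otherwise $\theta$ would be a tip of $t$. ∎

**Lemma 8.** *If $Y$ is a certificate, then $Y_s\subseteq A_s$ for all $s$.*

*Proof.* Let $\ell>0$ be smaller than the length of every interval $I_s(w)$ that has more than one point. Eve privately maintains a promise $x\in Y_{s_k}$, where $s_k$ is the state at step $k$. Each step has three parts.

1. If $x\notin\partial_{s_k}$, then $x\in A_{s_k}$. She switches permanently to a strategy that achieves $x$.
2. Otherwise $x$ lies in an interval $I_{s_k}(w)$. She picks one point of this interval for each end. For a tip $(z,0)$ this is $z$. For a tip $(z,d)$ with $d\neq0$ it is $z+\delta d$, where $0<\delta<2^{-k}\ell$ is so small that $x$ lies between the two points. She replaces $x$ by one of the two points, drawn with mean $x$. Let $\theta_k=(z_k,d_k)$ be the tip of the end drawn.
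3. If $s_k$ is a leaky state of $K_{\theta_k}$, she uses (Y2) to write $x=\sum_tP(s_k,t)x_t$ with $x_t\in Y_t$, and adopts $x_{s_{k+1}}$ as her next promise. Otherwise the move leaves the promise unchanged. At her own states she follows an almost-sure strategy for the local game $(K_{\theta_k},z_k)$, which exists by (Y3). She restarts that strategy after every change of tip and every leaky state.

The promise remains in $Y_{s_{k+1}}$, by the choice of $\ell$ for moves inside $K_{\theta_k}$ and by (Y1) for Adam's exits. Against every $\tau$, the promises before and after the draws form a bounded martingale. By optional stopping, it suffices to show that $f$ almost surely dominates the limit promise on plays that never use part 1.

Consider such a play with limit promise $z$. After the draw at step $k$, the promise is within $2^{-k}\ell$ of $z_k$. There are finitely many tips, so $z_k=z$ for all large $k$. We claim that $d_{k+1}\in\{0,d_k\}$ for all large $k$. Assume $d_{k+1}\neq0$, write $s=s_k$ and $t=s_{k+1}$, and let $x$ be the promise after the draw at step $k$.

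- Suppose that $s$ is not leaky, so the move leaves $x$ unchanged. Since $z\notin Y_t$, we have $x\ne z$ and $d_k\ne0$. The open segment from $z$ to $z+\ell d_k$ lies in $Y_t$ and contains $x$. The interval of $t$ through $x$ is a face of $Y_t$, so it contains this segment. Its end at $z$ therefore has direction $d_k$.

- Suppose that $s$ is leaky, with $x\in I_s(w)$. Since $h_{C_s}(w)=\sum_{t'}P(s,t')h_{C_{t'}}(w)$, we have $x_t\in I_t(w)$. The point $x_t$ is not extreme, since otherwise the next draw would give $d_{k+1}=0$. So $(z,d_{k+1})$ is a tip of $I_t(w)$, and $x_t$ is within $\ell/2$ of $z$ for large $k$. Hence $x_t+cd_{k+1}\in I_t(w)$ both for $c=\ell/2$ and for some $c<0$. By (Y2), the corresponding points $x+cP(s,t)d_{k+1}$ lie in $I_s(w)$. Thus $x$ is not extreme, so $d_k\ne0$. Moreover, $x$ is within $2^{-k}\ell$ of the end $z$ of $I_s(w)$. For large $k$, a step of length $P(s,t)\ell/2$ from $x$ can stay in $I_s(w)$ only in direction $d_k$. So $d_{k+1}=d_k$.

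By the claim, the tip eventually equals some fixed $\theta$, and from then on the play stays in $K_\theta$. Almost surely, such a play visits the leaky states of $K_\theta$ only finitely often. So there is a last restart, after which the local game never stops. For each of the countably many possible restart times, the probability that this happens with $f\not\ge z$ is zero. Hence $f\ge z$ almost surely. ∎

### 4.3 The Decision Procedure

*Proof of Theorem 2.* By Lemma 5, $N$ is at most exponential in a polynomial of the input size. Lemma 6 then gives the bound on the vertices.

Describe a family of regions by $N$ points per state. Stability is expressed by a first-order formula over the reals, of exponential length and with a bounded number of quantifier alternations. By Theorem 1 and Lemma 6, $C$ is the stable family of this shape that is contained in all the others. So $C$ is definable by a formula of the same kind. Its vertices are therefore algebraic, and quantifier elimination computes them.

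A certificate is described by $C$ together with, for each face, two endpoints and two flags that say whether the endpoints are included. Convexity and (Y1)–(Y3) again have formulas of exponential length and bounded alternation. For (Y3), quantify universally over $(z,d)$ and state, for each nonempty $K\subseteq S$, that $K=K_{(z,d)}$ implies $z\in Z_K$.

By Lemmas 7 and 8, $x\in A_s$ iff $x\in Y_s$ for some certificate $Y$. Sentences over the reals with a bounded number of alternations can be decided in space polynomial in their length [19]. This gives exponential space. ∎

## 5 Determinacy

We return to an arbitrary number $n$ of objectives, all of which are now parity objectives. In the asserted-exposure semantics of [23], a vector $x$ is achievable from $s$ if for every $\tau$ there is a $\sigma$ with $\mathbb E^{\sigma,\tau}_sf\ge x$. Let $B_s$ be the closure of the set of these vectors. Clearly $C_s\subseteq B_s$. We call the game *weakly determined at $s$* if $C_s=B_s$.

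**Theorem 3.** *For SGs with any number of parity objectives, it is decidable whether the game is weakly determined at all states. If it is, then the sets $C_s$ are computable rational polytopes. For two parity objectives, weak determinacy at a single given state is also decidable.*

We do not compute $C$ for $n\ge3$. Instead we compute $B$ and test it with Theorem 1.

**Lemma 9.** *Each $B_s$ is a computable rational polytope and a region. Each $Z_K$ is a computable finite union of boxes.*

*Proof.* Let $v_s(w)$ be the value of the game with the single payoff $w\cdot f$. It exists by Borel determinacy [17, 18]. We claim that
$$B_s=\{x\in[0,1]^n:w\cdot x\le v_s(w)\text{ for all }w\in\Delta\}.\tag{4}$$
The inclusion from left to right is immediate. Conversely, fix $\tau$. The vectors that Eve can meet against $\tau$ form a convex, downward closed set whose support function is at least $v_s$. So this set contains $x\ominus\varepsilon$ for every $x$ on the right of (4) and every $\varepsilon>0$. This proves (4).

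Call $W\subseteq\{0,1\}^n$ *winning for $K$* if Eve almost surely wins the local game on $K$ from every state when the condition $f\ge x$ is replaced by $f\in W$. This is a qualitative Muller game, so it can be solved [6]. We have $x\in Z_K$ iff $\{c\in\{0,1\}^n:c\ge x\}$ is winning for $K$. This proves the second assertion.

Now apply Theorem 1 in dimension one to $w\cdot f$. It shows that $(v_s(w))_{s\in S}$ is the least vector $v\in[0,1]^S$ that satisfies:

- $v_s\ge v_t$ for Eve's states $s$ and their successors $t$;
- $v_s\ge\sum_tP(s,t)v_t$ for probabilistic $s$;
- $v_s\ge\min\big(\{1\}\cup\{w\cdot c:c\in W\}\cup\{v_t:t\in\mathrm{Exit}(K)\}\big)$ whenever $s\in K$, the set $K$ has no leaky states, and $W$ is winning for $K$.

This defines $v_s$ in linear real arithmetic. So the continuous function $v_s$ is piecewise linear on a computable rational subdivision of $\Delta$. In (4) it suffices to use the vertices of this subdivision. ∎

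*Proof of Theorem 3.* If $B=C$, then $B$ is justified by Theorem 1. If $B$ is justified, then Theorem 1 gives $B\subseteq C$, and hence $B=C$. By Lemma 9, conditions (J1)–(J3) for $B$ form a computable first-order sentence over the reals, which can be decided. For two objectives, compare $B_s$ with the polygon from Theorem 2. ∎

## 6 Disjunctions of Two Objectives

A DQ with thresholds $x$ is achievable if there is a $\sigma$ such that, for every $\tau$, we have $\mathbb E^{\sigma,\tau}f_i\ge x_i$ for some $i$. The hardness result of [11] lets the number of objectives grow. Two are already enough.

**Theorem 4.** *Achievability of DQs with two reachability or safety objectives is NP-complete. Hardness holds for two reachability objectives whose targets consist of sinks, in games that are acyclic apart from the sinks.*

*Proof.* Deterministic strategies with three memory states suffice by [23, Lemma 1]. Such a strategy can be guessed and then checked in polynomial time [13].

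For hardness, write weights as $(w,1-w)$, and let $v_s(w)$ be the value of the weighted payoff. In an acyclic game, the DQ with thresholds $(\frac12,\frac12)$ is achievable from $s$ iff $v_s(w)\ge\frac12$ for some $w\in[0,1]$. This is the separation argument of [11]. Against an achieving strategy, Adam's outcomes form a convex set that misses the open quadrant below $(\frac12,\frac12)$, and a separating line gives $w$. Conversely, an optimal strategy for such a weight achieves the DQ.

Say that $s$ *realizes* a function $g$ with scale $M>0$ if $v_s=\frac12+g/M$. We use four constructions:

- A probabilistic state over sinks realizes any rational affine $g$ with $|g|\le M/2$ on $[0,1]$.
- Mixing with a state of constant value $\frac12$ increases the scale by any rational factor.
- At equal scales, a state of Eve realizes a maximum and a state of Adam realizes a minimum.
- At equal scales, a fair coin realizes a sum and doubles the scale.

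Keeping states for both $g$ and $-g$ provides negation. So every circuit over affine functions, $+$, $-$, $\max$ and $\min$ is realized by a game of polynomial size.

Take a CNF formula with variables $0,\dots,k-1$. We iterate the tent map, as is done for neural networks in [22]:
$$t_0=w,\qquad t_{j+1}=\min(2t_j,\,2-2t_j).$$
Give the two literals of variable $j$ the values $\pm(t_j-\frac12)$. Let $g(w)$ be the minimum over the clauses of their largest literal value, minus $2^{-k-1}$.

If $g(w)\ge0$, the signs of the numbers $t_j-\frac12$ yield a satisfying assignment. Conversely, given a satisfying assignment, put $t_k=\frac12$. Going backwards, put $t_j=1-t_{j+1}/2$ if variable $j$ is true, and $t_j=t_{j+1}/2$ otherwise. For $j<k$, the number $t_j-\frac12$ is then a nonzero multiple of $2^{-k-1}$ with the required sign. Hence $g(t_0)\ge0$. So the DQ is achievable from the state that realizes $g$ iff the formula is satisfiable. ∎

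The same construction shows that exponentially many vertices do occur in Theorem 2, already in MDPs. We have $t_j=a_j-b_j$, where $a_0=w$, $b_0=0$ and
$$a_{j+1}=2a_j+2b_j+2,\qquad b_{j+1}=2\max(2a_j,\,2b_j+1).$$
These functions are realized with $O(k)$ states and without Adam, in which case $h_{C_s}=v_s$. Since $t_k$ has $2^k$ affine pieces, one of $a_k$ and $b_k$ has at least $2^{k-1}$.

## 7 Conclusion and Future Work

Conjunctions of two parity or lim inf mean-payoff thresholds are decidable in all finite turn-based stochastic games with randomized strategies. The objectives enter the proof only through the almost-sure sets $Z_K$. Decidability therefore extends to any pair of bounded prefix-independent Borel payoffs for which these sets are computable finite unions of rational polygonal regions.

Several questions are not answered here. We give no matching lower bound for the EXPSPACE procedure. The strategies of Lemma 8 may use infinite memory, and we have not determined when finite memory suffices. For three or more objectives we make no claim about deciding achievability. In that case our determinacy test concerns closures only, and it applies to all states together.
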